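\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\ex}{\mathbb{E}}
\DeclareMathOperator{\pr}{\mathrm{Pr}}
\newcommand\qhat{\hat{q}}
\newcommand\muhat{\hat{\mu}}

\title{Optimal Accuracy of Constant-Rate Fokker--Planck Equations\\ for Influence Prediction on Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the prediction of influence, the expected number of activated nodes in a continuous-time propagation, by a Fokker--Planck equation with one constant transition rate for each number of activated nodes. We determine how accurate such an equation can be on an arbitrary network of $K$ nodes when its rates are chosen optimally. If the prediction and the true influence are compared at equal times, an error of order $K$ is unavoidable. If the prediction may lag in time by a factor $D$ between the integers $h\ge1$ and $h+1$, then the optimal worst-case error, beyond any fixed relative error, is of the order of the $h$-fold iterated logarithm of $K$. An error of at most two nodes at all times is attained on every network with $D=(1+o(1))\log^*K$, and this factor is asymptotically optimal. The rates are given by an explicit formula in terms of the influence curve. The lower bounds for $D>1$ hold already on a path with the source in its interior.
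\end{abstract}

\section{Introduction}

The spread of a message or an infection on a network of $K$ nodes is commonly modeled by a Markov chain with $2^K$ states. Chow, Ye, Zha and Zhou \cite{CYZZ} proposed to predict its influence from a much smaller system, a discrete Fokker--Planck equation for the number of activated nodes. The exact coefficients of this equation depend on time and are hard to compute. Both of their practical methods, \texttt{FPE-dist} and \texttt{FPE-tree}, replace the coefficients by constants. In their experiments the constants can be far from the exact coefficients while the predicted influence remains accurate.

This raises a question that precedes the design of any estimator. \emph{Does every network admit constant rates that reproduce its influence curve, and how closely?} The answer separates the error that better estimators could remove from the error that is inherent in the equation.

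\subsection{Problem description}

Let $G=(V,E)$ be a directed graph with $K\ge2$ nodes. Each edge $(i,j)$ carries an independent exponential delay of rate $\alpha_{ij}>0$. A node is activated at its distance, measured with these delays, from a nonempty source set $S$. There is no recovery. Let $U_t$ be the set of active nodes at time $t$, and let $p_v(t)=\pr(v\in U_t)$. The influence is $\mu(t)=\sum_vp_v(t)$. If $\alpha(U)$ denotes the total rate of the edges leaving $U$, then
\begin{equation}\label{eq:derivative}
\mu'(t)=\ex\,\alpha(U_t).
\end{equation}
The probabilities $\rho_k(t)=\pr(|U_t|=k)$ satisfy
\begin{equation}\label{eq:FPE}
\rho_k'(t)=q_{k-1}(t)\rho_{k-1}(t)-q_k(t)\rho_k(t),\qquad \rho_{|S|}(0)=1,
\end{equation}
where $q_k(t)=\ex[\alpha(U_t)\mid |U_t|=k]$ \cite[Theorem 1]{CYZZ}. Replacing $q_k(t)$ by constants $\qhat_k\ge0$, with $\qhat_K=0$, gives a solution $\hat\rho(t)$ and a prediction $\muhat(t)=\sum_kk\hat\rho_k(t)$.

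Influence curves can be very steep, so we account for errors in time as well as in size. Let $D\ge1$, $\epsilon\in[0,1)$ and $A\ge0$. We call the rates \emph{$(D,\epsilon,A)$-accurate} if
\begin{equation}\label{eq:accurate}
(1-\epsilon)\,\mu(t/D)-A\ \le\ \muhat(t)\ \le\ (1+\epsilon)\,\mu(t)+A\qquad\text{for all }t\ge0.
\end{equation}
We refer to $D$ as the \emph{distortion}. Multiplying all rates by $\sqrt D$ turns it into a time error of a factor $\sqrt D$ in either direction.

Let $\log^{(h)}$ be the $h$-fold iterate of $x\mapsto\max\{1,\log x\}$, where $\log$ is the natural logarithm. Let $\log^*K$ be the least $h$ with $\log^{(h)}K=1$. For the best rates on the worst network, we prove the following.
\begin{itemize}
\item With $D=1$, the error $\sup_t|\muhat(t)-\mu(t)|$ is of order $K$ (Theorem \ref{thm:same}).
\item For fixed $\epsilon>0$ and $h<D<h+1$, the optimal $A$ is of order $\log^{(h)}K$ (Corollary \ref{cor:main}). Each additional unit of distortion therefore applies one more logarithm to the error.
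\item With $\epsilon=0$ and $A=2$, the optimal distortion is $(1+o(1))\log^*K$ (Corollary \ref{cor:main}). The same is true for any fixed $\epsilon<1$ and $A\ge2$.
\end{itemize}
These statements concern what the equation can represent. The rates we construct are computed from the curve $\mu$, so they are a benchmark for estimators and do not replace them.

\subsection{Related Work}

The error estimate in \cite[Theorem 2]{CYZZ} assumes that every estimated rate is close to $q_k(t)$, with a relative tolerance that shrinks as $t$ grows. It does not apply to constant rates when $q_k(t)$ varies substantially. Constant-rate birth--death approximations of network epidemics are developed in \cite{NKS,DiLauro} and tested numerically on families of random graphs. Approximate lumping \cite{Ward,Timar} derives reduced rates by averaging over the network states that are merged. We allow arbitrary rates, and our lower bounds hold for every rule that produces constant ones. We know of no earlier result on the optimal accuracy of this class of equations.

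Faddy \cite{Faddy} showed that any count distribution is the law of a pure birth process at one prescribed time. The difficulty here is that the same rates must serve at all times. Aldous and Shepp \cite{AS} showed that the least variable delay obtainable from a given number of Markov states is the Erlang delay. We use such delays throughout, although our bounds are governed by their large deviations. The tail estimates we need are standard \cite{Janson}. They are collected in the Appendix with the other classical tools.

\section{Proposed Method}

We first rewrite the constant-rate equation in terms of holding times. We then choose these times by a maximum of moving averages and estimate the resulting error.

\subsection{The Fokker--Planck equation with constant rates}

Set $x_k=1/\qhat_{|S|+k-1}\in(0,\infty]$ for $1\le k\le K-|S|$. Let $\xi_k$ be independent exponential variables with means $x_k$, and put
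\[
T_0=0,\qquad T_k=\xi_1+\dots+\xi_k,\qquad F_k(t)=\pr(T_k\le t).
\]
The constant-rate equation describes the birth chain that makes its $k$-th jump at time $T_k$. Hence
\begin{equation}\label{eq:muhat}
\muhat(t)=|S|+\sum_{k=1}^{K-|S|}F_k(t).
\end{equation}

Write $f(t)=\mu(t)-|S|$, a smooth nondecreasing function with $f(0)=0$. For $k\ge1$ let $t_k=\min\{t:f(t)\ge k\}$, with $t_k=\infty$ if there is no such time. Put $t_k=0$ for $k\le0$.

\subsection{Selection of the transition rates}

The obvious choice $x_k=t_k-t_{k-1}$ gives $\ex T_k=t_k$. It fails when a slow period is followed by a burst, since a small chance of passing the slow states early is multiplied by the size of the burst. Spreading the waiting time over $b$ states makes this chance exponentially small in $b$. That suffices to hold back $e^{\Theta(b)}$ further states. Those states can then hold back exponentially many more, provided that the waiting time is spent on them again.

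Accordingly, choose \emph{widths} $b_1<\dots<b_m$ that are powers of two, and \emph{weights} $w_1,\dots,w_m>1$. Define
\begin{equation}\label{eq:rates}
x_k=\max_{1\le i\le m}\ w_i\,\frac{t_k-t_{k-b_i}}{b_i}
\end{equation}
if $t_k<\infty$, and $x_k=\infty$ otherwise. The construction is summarized in Algorithm \ref{alg:rates}.

\begin{algorithm}
\caption{Constant rates for a given influence curve}\label{alg:rates}
\begin{algorithmic}[1]
\STATE \textbf{input} the curve $\mu$, widths $b_i$ and weights $w_i$.
\STATE Find the times $t_k$ at which $\mu$ reaches $|S|+k$.
\STATE Compute the mean holding times $x_k$ by \eqref{eq:rates}.
\RETURN $\qhat_{|S|+k-1}=1/x_k$ for $1\le k\le K-|S|$.
\end{algorithmic}
\end{algorithm}

\subsection{Error estimate for the predicted influence}

Throughout this subsection the rates are those of Algorithm \ref{alg:rates}. Let $b_{m+1}$ be any integer at least $\max\{b_m,K\}$, and write
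\[
\Sigma=\sum_iw_i,\qquad W=\max_iw_i,\qquad I(w)=\log w-1+1/w.
\]
We will use the elementary bounds $e^{-I(w)}\le e/w$ for $w>1$ and $I(1+\eta)\ge\eta^2/8$ for $0<\eta\le1$. The first lemma controls overprediction.

\begin{lemma}\label{lem:over}
For all $t\ge0$,
\[
\muhat(t)\le\mu(t)+b_1-1+\sum_{i=1}^mb_{i+1}e^{-b_iI(w_i)}.
\]
\end{lemma}

\begin{proof}
Let $t>0$, $k=\lfloor f(t)\rfloor$ and $t_j'=\min\{t_j,t\}$. Then $t_j'=t$ for $j>k$. Fix $i$ with $k+b_i\le K-|S|$, and put $x_j'=w_i(t_j'-t_{j-b_i}')/b_i$. We have $x_j'\le x_j$ and $x_j'\le w_it/b_i$. By telescoping,
\[
\sum_{j=1}^{k+b_i}x_j'=\frac{w_i}{b_i}\,(t_{k+1}'+\dots+t_{k+b_i}')=w_it.
\]
Decreasing the means can only increase $F_j(t)$. Proposition \ref{prop:tails}(i) therefore gives $F_j(t)\le e^{-b_iI(w_i)}$ for all $j\ge k+b_i$. In \eqref{eq:muhat}, use this bound for $k+b_i\le j<k+b_{i+1}$, and use $F_j\le1$ for $j<k+b_1$.
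\end{proof}

Underprediction is governed by the slowest states. For $j\ge1$ with $t_j<\infty$, define
\[
y_j=\max_{l\le j}\frac{t_l-t_{l-b_1}}{b_1}\le\frac{t_j}{b_1}.
\]

\begin{lemma}\label{lem:tail}
If $t_j\le t<\infty$ and $z>0$, then
\[
\pr\bigl(T_j>(\Sigma+z)t\bigr)\le\exp\left(-\min\left\{\frac{z^2}{16W^2},\frac z{4W}\right\}\frac t{y_j}\right).
\]
\end{lemma}

\begin{proof}
Telescoping gives $\sum_{l\le j}(t_l-t_{l-b})/b\le t_j$ for every $b$. Bounding the maximum in \eqref{eq:rates} by a sum, we get $\ex T_j\le\Sigma t$.

Let $a_l=(t_l-t_{l-b_1})/b_1$. Since $b_1$ divides $b_i$, the number $(t_l-t_{l-b_i})/b_i$ is the average of $a_l,a_{l-b_1},\dots,a_{l-b_i+b_1}$. Thus $x_l\le Wy_j$ for $l\le j$. Applying Proposition \ref{prop:maximal} on each residue class modulo $b_1$ gives
\[
\sum_{l\le j}x_l^2\le4W^2\sum_{l\le j}a_l^2\le4W^2y_jt.
\]
By Proposition \ref{prop:tails}(ii), the probability in question is at most $\exp(-\lambda zt+4\lambda^2W^2y_jt)$ whenever $0\le\lambda\le1/(2Wy_j)$. Take $\lambda=z/(8W^2y_j)$ if $z\le4W$, and $\lambda=1/(2Wy_j)$ otherwise.
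\end{proof}

So far $\mu$ could have been any increasing curve. To eliminate the relative error we need a property of networks. If the influence grows slowly at some time, then the nodes still to be activated lie behind a weak cut, and their activation cannot be completed abruptly.

\begin{lemma}\label{lem:network}
Let $0<s\le t$, $r>0$ and $0<\theta\le1$. If $\mu'(s)\le r/t$, then
\[
\mu(t)-\mu(s)\le2r+\theta^{-1}e^{2r}\bigl[\mu((1+\theta)t)-\mu(t)\bigr].
\]
\end{lemma}

\begin{proof}
For $v\notin S$, the function $\Lambda_v=-\log(1-p_v)$ is convex and vanishes at $0$, by Proposition \ref{prop:logconcave}(ii).

If $p_v(s)\ge1/2$, then $\Lambda_v'(s)\ge\Lambda_v(s)/s\ge(\log2)/s$, so
\[
p_v(t)-p_v(s)\le1-p_v(s)\le s\,p_v'(s)/\log2.
\]
These nodes contribute at most $s\mu'(s)/\log2\le2r$ to $\mu(t)-\mu(s)$.

If $p_v(s)<1/2$, then \eqref{eq:derivative} shows that some set $U\supset S$ with $v\notin U$ has $\alpha(U)\le2r/t$. With probability at least $e^{-2r}$, every edge leaving $U$ has delay greater than $t$. Hence $1-p_v(t)\ge e^{-2r}$. Convexity also gives $\Lambda_v((1+\theta)t)\ge(1+\theta)\Lambda_v(t)$. With $p=p_v(t)$, it follows that
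\[
p_v((1+\theta)t)-p_v(t)\ge(1-p)\bigl(1-(1-p)^\theta\bigr)\ge e^{-2r}\theta p.
\]
Summing the resulting bound on $p_v(t)$ over these nodes completes the proof.
\end{proof}

\begin{lemma}\label{lem:under}
Let $D=\Sigma+1+16W(4+\log\Sigma)$. Then $\muhat(Dt)\ge\mu(t)-2$ for all $t\ge0$.
\end{lemma}

\begin{proof}
Let $t>0$, and set
\[
\theta=1/\Sigma,\qquad t^+=(1+\theta)t,\qquad \Delta=f(t^+)-f(t),\qquad k=\lfloor f(t)\rfloor,\qquad k^+=\lfloor f(t^+)\rfloor.
\]
Take $z=8W(4+\log\Sigma)$, so that $(\Sigma+z)t^+\le Dt$. Lemma \ref{lem:tail}, applied at time $t^+$, gives
\begin{equation}\label{eq:late}
1-F_j(Dt)\le\exp\bigl(-2(4+\log\Sigma)\,t^+/y_j\bigr),\qquad 1\le j\le k^+.
\end{equation}
In particular $F_j(Dt)\ge1/2$ for these $j$. The indices $k<j\le k^+$ thus contribute at least $(\Delta-1)/2$ to \eqref{eq:muhat}.

For $j\le k$ put $r_j=t/y_j\ge1$. Given an integer $r\ge1$, we count the indices $j\le k$ with $r_j\le r$. If there is one, let $l$ be the least. Then $t_l-t_{l-b_1}\ge b_1t/r$, while $f$ increases by at most $b_1$ between these two times. The mean value theorem gives $s\in(t_{l-b_1},t_l)$ with $\mu'(s)\le r/t$ and $f(s)\le l$. By Lemma \ref{lem:network}, the count is at most
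\[
k-l+1\le1+f(t)-f(s)\le1+2r+\theta^{-1}e^{2r}\Delta.
\]
Since $2r_j\ge\lceil r_j\rceil$, the right side of \eqref{eq:late} is at most $\theta e^{-4\lceil r_j\rceil}$. Grouping the indices by $r=\lceil r_j\rceil$ yields
\[
\sum_{j\le k}\bigl(1-F_j(Dt)\bigr)\le\sum_{r\ge1}(1+2r)e^{-4r}+\Delta\sum_{r\ge1}e^{-2r}\le\frac{1+\Delta}2.
\]
Therefore $\muhat(Dt)-|S|\ge k-(1+\Delta)/2+(\Delta-1)/2=k-1\ge f(t)-2$.
\end{proof}

\begin{theorem}\label{thm:upper}
For $\epsilon\in(0,1)$ and $\delta\in(0,1]$ there is a constant $C_{\epsilon,\delta}$, and there is an absolute constant $C$, such that the following holds. For every network, source set and integer $h\ge1$, Algorithm \ref{alg:rates} with suitable widths and weights gives rates that are, respectively,
\begin{enumerate}
\item[(a)] $(h+\delta,\ \epsilon,\ C_{\epsilon,\delta}\log^{(h)}K)$-accurate, where the relative error may be replaced by $0$ if $h=1$;
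\item[(b)] $(h+C\log(2h),\ 0,\ C\log^{(h)}K)$-accurate;
\item[(c)] $(\log^*K+C\log(2\log^*K),\ 0,\ 2)$-accurate.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Choose $\beta\ge1$ with $\beta\ge64\delta^{-2}(4+\log\beta+\log(1/\epsilon))$. Put $L_i=\log^{(h+1-i)}K$ for $1\le i\le h+1$. Then $1\le L_i\le L_{i+1}$, $\log L_{i+1}\le L_i$ and $L_{h+1}=K$. Take $m=h$, let $b_i$ be the least power of two that is at least $\beta8^iL_i$, and let $w_i=1+\delta2^{-i-1}$. Then $\Sigma\le h+\delta/2$ and $W\le2$. Moreover,
\[
b_iI(w_i)\ge\frac{\beta\delta^2}{32}\,2^iL_i,\qquad
\log b_{i+1}\le\log(2\beta)+(i+1)\log8+L_i\le(4+\log\beta)\,2^iL_i.
\]
Consequently
\begin{equation}\label{eq:sum}
\sum_{i=1}^hb_{i+1}e^{-b_iI(w_i)}\le\sum_{i=1}^h\frac1{b_{i+1}}\le1.
\end{equation}
Lemma \ref{lem:over} now gives $\muhat(t)\le\mu(t)+b_1\le\mu(t)+16\beta\log^{(h)}K$.

For $j\le\lfloor f(t)\rfloor$, apply Lemma \ref{lem:tail} with $z=\delta/2$ and $t/y_j\ge b_1\ge8\beta L_1$. We obtain
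\[
1-F_j((h+\delta)t)\le e^{-\beta\delta^2L_1/32}\le\min\{\epsilon,e^{-L_1}\}.
\]
Hence $\muhat((h+\delta)t)\ge(1-\epsilon)\mu(t)-1$. If $h=1$, then $e^{-L_1}\le1/K$, and $\muhat((1+\delta)t)\ge\mu(t)-2$.

(b) Use the same rates with $\delta=1$ and $\epsilon=1/2$, and take the lower estimate from Lemma \ref{lem:under}.

(c) Start from the parameters in (b) with $h=\log^*K$. Then $L_1=1$, so $b_1$ is an absolute constant. Add one more width, equal to $1$, with weight $eb_1$. The new term in Lemma \ref{lem:over} is $b_1e^{-I(eb_1)}\le1$. Together with \eqref{eq:sum}, this gives $\muhat\le\mu+2$. We have $\Sigma=h+O(1)$ and $W=O(1)$, so Lemma \ref{lem:under} gives the lower estimate.
\end{proof}

Part (c) is false for general increasing curves. Suppose a curve jumps from $1$ to $K$ at time $1$. To keep $\muhat\le3$ before that time, one of the first eight holding times must have mean at least $1/16$. Then $K-\muhat(D)\ge(K-8)e^{-16D}$, so an error of two nodes requires $D=\Omega(\log K)$. Lemma \ref{lem:network} excludes such curves.

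\section{Lower bounds on test networks}

We now test the equation on explicit networks with a single source. The rates $\qhat_k\ge0$ are arbitrary, and no attempt is made to optimize constants. A \emph{line} with $a$ edges and duration $d$ means $a$ consecutive edges, each of rate $a/d$. Its crossing time has mean $d$ and variance $d^2/a$. By Proposition \ref{prop:tails}(i), it is crossed within time $t<d$ with probability at most $(et/d)^a$.

The first network shows that some distortion is necessary.

\begin{theorem}\label{thm:same}
There is $c>0$ such that, for all large $K$, some network on $K$ nodes satisfies
$\sup_t|\muhat(t)-\mu(t)|\ge cK$ for every choice of constant rates.
\end{theorem}

\begin{proof}
Let $n=\lfloor K/2\rfloor-1$ and $\eta=e^{-30}$. The source starts a line with $n$ edges and duration $1$, whose last node is joined to $n$ further nodes at rate $R$. The source is also joined at rate $30$ to a hub, and the hub is joined to each of these $2n$ nodes at rate $R$. If $K$ is odd, the remaining node is isolated.

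Let $\Gamma_j$ be the time needed to cross the first $j$ edges of the line. As $R\to\infty$, the expected number of inactive nodes at time $t>0$, apart from the isolated one, tends to
\[
e^{-30t}\Bigl(1+\sum_{j=1}^n\pr(\Gamma_j>t)+n\pr(\Gamma_n>t)\Bigr).
\]
Put $t_\pm=1\pm2/\sqrt n$ and $J=(t_-,t_+]$. Chebyshev's inequality gives $\pr(\Gamma_n\in J)\ge3/4$. For large $n$, and then large $R$, we therefore have
\[
K-\mu(29/30)\le6.5\,\eta n,\qquad \mu(t_+)-\mu(t_-)\ge0.7\,\eta n.
\]
Suppose that $|\muhat-\mu|\le\eta n/10$ at all times. Then
\begin{equation}\label{eq:window}
\sum_k\pr(T_k>29/30)\le7\eta n,\qquad \sum_k\pr(T_k\in J)\ge\eta n/2.
\end{equation}
By Proposition \ref{prop:logconcave}(i) and the first inequality, at most $20\eta n$ indices have $\ex T_k\ge29/30$.

Indices with $T_k=\infty$ contribute nothing to the second sum. For the others, let $\sigma_k$ be the standard deviation of $T_k$. Proposition \ref{prop:logconcave}(i) gives $\pr(T_k\in J)\le4/(\sigma_k\sqrt n)$.

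If $\ex T_k\ge59/60$, then at most $20\eta n$ of the holding times in $T_k$ have means adding up to at least $1/60$. By the Cauchy--Schwarz inequality, $\sigma_k\ge1/(60\sqrt{20\eta n})$. Such indices contribute at most $20\eta n\cdot240\sqrt{20\eta}<\eta n/4$.

If $\ex T_k<59/60$ and $n$ is large, Chebyshev's inequality gives
\[
\pr(T_k\in J)\le\min\{4/(\sigma_k\sqrt n),\ (120\sigma_k)^2\}=O(n^{-1/3}).
\]
Such indices contribute $O(n^{2/3})$ in total. This contradicts \eqref{eq:window} for large $n$.
\end{proof}

For $D>1$ we need a converse to the construction in Section 2.2. A birth chain whose mean is small at time $1$ can climb only one exponential in each further unit of time.

\begin{lemma}\label{lem:tower}
Let $h\ge1$, $H=h+1$, $0<\delta\le1/12$, $B\ge1$ and $0<\kappa\le1$. If $\sum_jF_j(1)\le B$ and $F_k((1-\delta)H)\ge\kappa$, then
\[
\log^{(h)}k\le12\,HB\kappa^{-2}\log(H/\delta).
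\]
\end{lemma}

\begin{proof}
Put $k_0=0$ and $k_i=\lceil2HB\kappa^{-2}(H/\delta)^{k_{i-1}}\rceil$. Suppose that $k\ge k_H$. On the event $T_k\le(1-\delta)H$, one of the $H$ increments $T_{k_i}-T_{k_{i-1}}$ with $1\le i\le H$ is at most $1-\delta$. Thus, for some $i$,
\[
\pr(T_{k_i}-T_{k_{i-1}}\le1-\delta)\ge\kappa/H.
\]
Proposition \ref{prop:tails}(iii) gives
\[
\pr(T_{k_{i-1}}\le\delta)\ge(\delta/H)^{k_{i-1}}\pr(T_{k_{i-1}}\le H)\ge(\delta/H)^{k_{i-1}}\kappa.
\]
The two events are independent. Since $F_j(1)$ decreases with $j$, we get $B\ge k_iF_{k_i}(1)\ge2B$, a contradiction. Hence $k<k_H$.

Let $\omega=\log(H/\delta)\ge1$. For $i\ge1$ we have $k_{i+1}\le2k_ie^{\omega k_i}\le e^{2\omega k_i}$. It follows by induction on $j$ that $\log^{(j)}k_{i+j}\le4\omega k_i$ for all $i\ge1$, the inductive step being
\[
\log(4\omega k_{i+1})\le\log(4\omega)+2\omega k_i\le4\omega k_i.
\]
Take $i=1$ and $j=h$, and use $k_1\le3HB\kappa^{-2}$.
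\end{proof}

Lemma \ref{lem:tower} concerns states that are reached with appreciable probability. A birth chain could try to evade it by obtaining its mean from a rare event. The next network prevents this. One arm produces a sudden rise of the influence through a rare event. The other arm later activates a constant fraction of the network, and so forces the chain to pass all its early states with appreciable probability.

\begin{theorem}\label{thm:lower}
For $\epsilon\in(0,1)$ and $\delta\in(0,1/12]$ there is $C=C(\epsilon,\delta)$ with the following property. Let $h\ge1$, $H=h+1$ and $\log^{(h)}K\ge e^{CH^3}$. Then there is a path on $K$ nodes, with one interior source, on which all $(D,\epsilon,A)$-accurate rates with $D\le(1-6\delta)H$ satisfy
\[
A\ge e^{-CH^3}\log^{(h)}K.
\]
\end{theorem}

\begin{proof}
Put $n=\lfloor\sqrt{K/3}\rfloor$ and $X=\log^{(h)}K$. Taking $C$ large, we may assume that $n$ exceeds any fixed polynomial in $H$, $1/\delta$ and $1/(1-\epsilon)$. In particular $K\le4n^2$. We may also assume $A\le\sqrt n$, since otherwise the conclusion holds.

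\textit{The network.} Two arms leave the source. The right arm consists of one edge of rate $1/n$, then a line with $n$ edges and duration $1+\delta$, and then a line with $n^2$ edges and duration $\delta$. The left arm consists of $H+1$ lines, each of duration $41H$. The first $H$ of them have $a_H,a_{H-1},\dots,a_1$ edges, where $a_i=\lceil\log^{(i)}K\rceil$. The last one contains all remaining nodes, of which there are at least $n^2$. Edges point away from the source. Making them undirected would not change the propagation.

\textit{The influence.} The left line with $a_i$ edges is crossed within time $2H$ with probability at most $(2e/41)^{a_i}\le e^{-2a_i}$. The line after it has at most $e^{2a_i}$ nodes. So the left arm contributes at most $a_H+H$ to $\mu(2H)$. Its total mean crossing time is $41H(H+1)$, so it is crossed by time $123H^2$ with probability at least $1/2$.

The first edge of the right arm is crossed by time $t$ with probability at most $t/n$. The next line is crossed within time $1$ with probability at most $2/(n\delta^2)$, by Chebyshev's inequality. The three parts of this arm are crossed within times $\delta$, $1+2\delta$ and $2\delta$ with probabilities at least $\delta/(2n)$, $1/2$ and $1/2$, respectively. These observations give
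\begin{equation}\label{eq:profile}
\begin{aligned}
\mu(1)&\le a_H+H+3+2\delta^{-2},&\qquad \mu(1+5\delta)&\ge\delta n/8,\\
\mu(2H)&\le4Hn,&\mu(123H^2)&\ge K/8.
\end{aligned}
\end{equation}

\textit{A large state is reached early.} Set $\gamma=(1-\epsilon)/20$, $\tau=(1-\delta)H$ and $u=123H^2\tau$. Note that $\tau\ge D(1+5\delta)$. From \eqref{eq:accurate}, \eqref{eq:profile} and $A\le\sqrt n$ we obtain
\[
\sum_kF_k(u)\ge2\gamma K,\qquad \sum_kF_k(\tau)\ge2\gamma\delta n,\qquad \sum_kF_k(2\tau)\le9Hn.
\]
Let $k_*=\lceil\gamma K\rceil$. Because $F_k$ decreases with $k$, the first inequality implies $F_k(u)\ge\gamma$ for all $k\le k_*$. For the same reason, the second implies
\[
\sum_{\sqrt n<k\le k_*}F_k(\tau)\ge2\gamma^2\delta n-\sqrt n\ge\gamma^2\delta n.
\]
Comparing with the third, we find $k\in(\sqrt n,k_*]$ such that $F_k(2\tau)\le RF_k(\tau)$, where $R=9H/(\gamma^2\delta)$. The function $\log F_k$ is concave by Proposition \ref{prop:logconcave}(i). Therefore $F_k(u)\le R^{u/\tau}F_k(\tau)$, and
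\[
F_k(\tau)\ge\kappa:=\gamma R^{-123H^2}.
\]

\textit{Conclusion.} Apply Lemma \ref{lem:tower} with $B=2\mu(1)+A$. Since $K\le4n^2\le k^5$, we have $X\le5\log^{(h)}k$. Also $a_H\le1+\log X$. It follows that
\[
X\le e^{C_1H^3}(A+\log X)
\]
for a constant $C_1$ depending only on $\epsilon$ and $\delta$. If $C$ is large enough, then $X\ge e^{CH^3}$ implies $e^{C_1H^3}\log X\le X/2$, and the theorem follows.
\end{proof}

A path with the source at one end is exactly a constant-rate birth chain. Theorem \ref{thm:lower} shows that moving the source into the interior already produces the worst case.

\begin{corollary}\label{cor:main}
The following hold as $K\to\infty$, for the worst network and source set on $K$ nodes.
\begin{enumerate}
\item[(i)] Fix $\epsilon\in(0,1)$ and a noninteger $D>1$. The infimum of those $A$ for which $(D,\epsilon,A)$-accurate rates exist is $\Theta(\log^{(\lfloor D\rfloor)}K)$. For $1<D<2$ this also holds with $\epsilon=0$.
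\item[(ii)] Fix $\epsilon\in[0,1)$ and $A\ge2$. The infimum of those $D$ for which $(D,\epsilon,A)$-accurate rates exist is $(1+o(1))\log^*K$.
\end{enumerate}
\end{corollary}

\begin{proof}
The upper bounds are Theorem \ref{thm:upper}(a) and (c). For the lower bounds we may assume $\epsilon>0$, since increasing $\epsilon$ weakens \eqref{eq:accurate}.

For (i), apply Theorem \ref{thm:lower} with $h=\lfloor D\rfloor$ and $\delta$ small enough that $D\le(1-6\delta)(h+1)$.

For (ii), fix a small $\delta$ and take $h=\lfloor(1-\delta)\log^*K\rfloor$. Then $\log^{(h)}K$ is at least a tower of exponentials of height $\delta\log^*K-2$. For large $K$ this exceeds $Ae^{C(h+1)^3}$. Theorem \ref{thm:lower} then forces $D>(1-6\delta)(1-\delta)\log^*K$. Now let $\delta\to0$.
\end{proof}

Finally, we compare this benchmark with \texttt{FPE-dist}. That method sets $\qhat_k=\alpha(U_k^*)$, where $U_k^*$ consists of the $k$ nodes nearest to $S$ for the edge lengths $1/\alpha_{ij}$. Let one arm of a path be a single edge of rate $1$. Let the other be an edge of rate $1/2$ followed by a line with $K-3$ edges and duration $1/K$. Then $\qhat_1=3/2$ and $\qhat_2=1/2$, so $\muhat(t)\le2+3Kt^2/8$. On the other hand, $\mu(t)=\Omega(Kt)$ for $4/K\le t\le1$. Evaluating \eqref{eq:accurate} at $t=K^{-1/2}$ gives $D(A+1)=\Omega(\sqrt K)$ for fixed $\epsilon$. By Theorem \ref{thm:upper}(c), other constant rates achieve $A=2$ and $D=O(\log^*K)$ on the same path.

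\section{Concluding remarks}

We have determined the worst-case accuracy with which a constant-rate Fokker--Planck equation can represent the influence on a heterogeneous network. At equal times the error can be proportional to the size of the network. Once a time distortion is admitted, the error falls by one logarithm for each unit of distortion. It reaches two nodes at a distortion asymptotic to $\log^*K$, and no constant distortion gives a bounded error on all networks.

Several questions remain. What is the order of the optimal error when $D\ge2$ is an integer? For $\epsilon=0$ and $D>2$, do the steps still occur exactly at the integers? Theorems \ref{thm:upper}(b) and \ref{thm:lower} locate them only up to $O(\log D)$. Can artificial recovery rates lower the distortion, even though the network has no recovery? Most importantly for applications, how close to these bounds can one come with rates computed directly from the network, without first estimating its influence?

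\section*{Appendix}

\begin{proposition}\label{prop:tails}
Let $T$ be a sum of $k$ independent exponential variables with means $x_j\in[0,y]$, and let $t>0$.
\begin{enumerate}
\item[(i)] If $w>1$, $\sum_jx_j=wt$ and $y=wt/b$, then $\pr(T\le t)\le e^{-bI(w)}$.
\item[(ii)] If $0\le\lambda\le1/(2y)$, then $\pr(T>\ex T+z)\le\exp(-\lambda z+\lambda^2\sum_jx_j^2)$.
\item[(iii)] If $0<\theta\le1$, then $\pr(T\le\theta t)\ge\theta^k\pr(T\le t)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Concavity gives $\log(1+\lambda x_j)\ge(x_j/y)\log(1+\lambda y)$ for $\lambda\ge0$. Hence, in (i),
\[
\pr(T\le t)\le e^{\lambda t}\ex e^{-\lambda T}\le e^{\lambda t}(1+\lambda y)^{-b},
\]
and we take $\lambda=(w-1)/y$. For (ii), apply Markov's inequality to $e^{\lambda T}$ and use $-\log(1-x)-x\le x^2$ on $[0,1/2]$. For (iii), discard summands of mean zero and rescale the others by $\theta$. Their joint density is decreasing in each coordinate, and the Jacobian is at least $\theta^k$.
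\end{proof}

\begin{proposition}\label{prop:logconcave}
\begin{enumerate}
\item[(i)] A sum $T$ of independent exponential variables with finite positive means has a log-concave density and a log-concave distribution function. Its density is at most $1/\sqrt{\operatorname{Var}T}$, and $\pr(T\ge\ex T)\ge1/e$.
\item[(ii)] For every node $v\notin S$, the function $1-p_v(t)$ is positive and log-concave on $[0,\infty)$, and equals $1$ at $t=0$.
\end{enumerate}
\end{proposition}

\begin{proof}
Pr\'ekopa's theorem \cite{Prekopa} states that marginals of log-concave functions are log-concave. This gives the first sentence of (i). The two inequalities hold for every log-concave density on the line \cite[Lemmas 5.4 and 5.5]{LV}.

For (ii), the claim is trivial if $v$ is unreachable. Otherwise its activation time $d_v(\xi)$ is a minimum of linear functions of the vector $\xi$ of edge delays. The set $\{(\xi,t):\xi\ge0,\ d_v(\xi)>t\}$ is therefore convex. The density of $\xi$ is log-concave, so Pr\'ekopa's theorem applies again. Finally, $1-p_v(t)\ge e^{-\alpha(S)t}$.
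\end{proof}

\begin{proposition}[Hardy and Littlewood \cite{HL}]\label{prop:maximal}
If $a_l\ge0$ for $l\in\mathbb Z$, then
\[
\sum_l\ \sup_{n\ge1}\left(\frac{a_l+a_{l-1}+\dots+a_{l-n+1}}n\right)^2\le4\sum_la_l^2.
\]
\end{proposition}

\end{document}
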